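# On the Power of an Infinitely Wide Neural Net with Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a neural net whose features do not move during training learn something that no fixed kernel can? Arora et al. (2019) proved that a sufficiently wide net behaves like regression with a fixed kernel, the *Neural Tangent Kernel (NTK)*. They left open what happens when the net uses *batch normalization (BN)*. Since then, beating every fixed kernel has served as standard evidence that a net has left the kernel regime.

We show that BN separates these two notions. A fully-connected BN net with GELU activations, logarithmic depth and polynomial width stays in the kernel regime. Yet it learns every bounded continuous function of a hidden direction in $\mathbb R^d$ from $d^{O(s)}$ samples, provided that the direction leaves a trace in the $s$-th moments of the inputs. The exponent does not depend on the function. For every $s$ there are such tasks on which no fixed kernel is consistent with any polynomial number of samples. Logarithmic depth is necessary for polynomial training time. The reason for this power is that the untrained net performs unsupervised learning: its first layers compute the lowest nonconstant harmonic of the input density, and an instability in the later layers amplifies it into a usable feature.

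## 1 Introduction

How much can an infinitely wide net learn? For ordinary architectures in the NTK parametrization, the answer is well understood. The hidden features barely move, and training reduces to kernel regression (Jacot et al., 2018; Arora et al., 2019). The architecture alone determines the kernel, so the net inherits every lower bound for fixed kernels. For example, learning a degree-$k$ function of an unknown direction takes about $d^k$ samples. Nets trained outside the kernel regime can often do this with an exponent independent of $k$ (Damian et al., 2022).

This account omits a common ingredient of real nets. Arora et al. (2019) compared finite and infinite nets with BN switched off, and posed the behavior of infinitely wide BN nets as an open problem. BN (Ioffe and Szegedy, 2015) only subtracts each neuron's mean and divides by its standard deviation, and it is usually viewed as an aid to optimization. We ask:

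> *Does batch normalization change what an infinitely wide net can learn?*

**Our contributions.** We prove that it does, by a superpolynomial factor in sample size. The architecture is a plain stack of linear, BN and GELU layers with Gaussian initialization, and all weight matrices are trained.

We first prove a non-asymptotic equivalence between a wide BN net and a kernel predictor (Theorem 3.1). The kernel depends on the training inputs, but not on the labels or on time.

Our main result concerns inputs whose density on the sphere has its first nonconstant spherical harmonic $p_s$ in degree $s$. At depth $O(s\log d)$, the net competes with polynomials in $p_s$ of every fixed degree, using $d^{O(s)}$ samples (Theorem 4.1). It also learns every single-index model whose direction is visible in the inputs (Corollary 4.2). Fixed kernels fail on such tasks, and so do BN nets of depth $o(\log d)$ (Theorem 4.3).

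The mechanism is as follows. After the batch mean is subtracted, the squared length of the representation of $x$ contains a kernel density estimate at $x$. Its informative part has size only $d^{-s}$. BN controls the average squared length over the batch, but not the individual lengths, and each GELU layer multiplies their deviations by about $1.06$. After logarithmically many layers the signal is large enough to use (Theorem 4.4).

### 1.1 Notation

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, with uniform measure $\pi_0$. For a measure $\mu$, write $\mu f=\int f\,d\mu$ and $\|f\|_\mu=(\mu|f|^2)^{1/2}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. $G$ denotes a standard Gaussian, and $\xi_v(x)=\sqrt d\,\langle v,x\rangle$.

The spherical harmonics of degree $j$ form a space of dimension $N_j$. It is nondecreasing in $j$, and $N_j\asymp d^j$ for fixed $j$. The Gegenbauer polynomial $P_j$ is normalized by $P_j(1)=1$ and identified with the kernel $P_j(\langle x,x'\rangle)$.

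Constants $C,c>0$ may change between lines and depend on parameters declared fixed. In $C^L$ and $C^h$, the constant depends only on the activation and the BN constant. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $a$ there is a $C$ such that $\Pr[|X|>(\log d)^CY]\le d^{-a}$ for large $d$. Such bounds are uniform in their indices, so they survive polynomial union bounds.

## 2 Related Work

The closest work is the mean field theory of BN by Yang et al. (2019). For a fixed batch, they linearized the kernel recursion at its symmetric fixed point and separated diagonal from off-diagonal modes. They also observed symmetry breaking for rapidly growing activations. We use this decomposition, and we identify what the unstable mode computes about the input distribution. Tsuchida et al. (2021) computed the GELU kernel without BN. Daneshmand et al. (2021) studied orthogonalization by BN, and Balestriero and Baraniuk (2022) interpreted BN as an unsupervised adaptation to the data. None of these works proves a sample complexity separation from kernels.

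The infinite width limit with BN is covered by Yang (2020) and Yang and Littwin (2021), asymptotically and at fixed depth and batch size. We need both to grow. Our finite-width proof adapts the Gaussian coupling of Basteri and Trevisan (2024) and the bounds on backpropagated vectors of Liu et al. (2020).

Our kernel lower bound adapts the dimension argument of Kamath et al. (2020). Separations between nets and kernels include those of Daniely and Malach (2020), Damian et al. (2022), Wang et al. (2024) and Barzilai (2026). Ghorbani et al. (2020) and Ba et al. (2023) study inputs that reveal the relevant directions, as ours do. In these works the successful net leaves the kernel regime. A hand-designed spectral preprocessing step could also exploit such inputs. To our knowledge, it was not known that a standard net does so in the kernel regime.

## 3 Neural Tangent Kernel with Batch Normalization

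Let $(x_i,y_i)_{i=1}^n$ be training examples and $x_0$ a test input, with $x_i\in\mathbb S$ and $|y_i|\le1$. Let $\mu$ be uniform on the training inputs. Fix $\varepsilon>0$ and a smooth activation $\sigma$ whose derivatives of every order at least one are bounded.

**The net.** A neuron with pre-activation function $g$ outputs

$$
\mathsf F(g)=\sqrt{c_\sigma}\;\sigma\!\left(\frac{g-\mu g}{\sqrt{\operatorname{Var}_\mu g+\varepsilon}}\right),\qquad c_\sigma^{-1}=\operatorname{Var}\sigma\!\left(\frac{G}{\sqrt{1+\varepsilon}}\right).
$$

This is full-batch BN with unit gain and zero shift. Test inputs use the training statistics. The net with $L$ hidden layers of width $m$ is

$$
g^{(1)}(x)=W^{(1)}x,\qquad g^{(h+1)}=m^{-1/2}W^{(h+1)}\mathsf F(g^{(h)}),\qquad f(\theta,x)=g^{(L+1)}(x)+b.
$$

The weights start as independent standard Gaussians. We subtract the initial output and set $f^{nn}_t=f(\theta_t,\cdot)-f(\theta_0,\cdot)$. All weights and the bias $b$ follow gradient flow on $\frac12\mu(f^{nn}-y)^2$. Gradients pass through the batch statistics.

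**The infinite width limit.** Regard $\mathsf F$ as a map on $\mathbb R^{n+1}$, with Jacobian $J$. Let $\Sigma_0=\Theta_0$ be the Gram matrix of $x_0,\dots,x_n$, and define

$$
\Sigma_h=\mathbb E[\mathsf F(g)\mathsf F(g)^\top],\qquad \Theta_h=\Sigma_h+\mathbb E[J(g)\Theta_{h-1}J(g)^\top],\qquad g\sim\mathcal N(0,\Sigma_{h-1}). \tag{1}
$$

Put $\Theta=\Theta_L+\mathbf 1\mathbf 1^\top$. The infinitely wide net is the solution of

$$
\partial_tf_t(x_i)=-\frac1n\sum_{j=1}^n\Theta_{ij}\big(f_t(x_j)-y_j\big),\qquad f_0=0. \tag{2}
$$

**Theorem 3.1 (A wide BN net is a kernel predictor).** *Let $T\ge1$ and $\eta,\delta\in(0,1)$. Suppose $m\ge(2^LnT/(\eta\delta))^C$, where $C=C(\sigma,\varepsilon)$. With probability at least $1-\delta$, for all $t\le T$, the tangent kernel of the net is within $\eta$ of $\Theta$ in every entry, and $|f^{nn}_t(x_0)-f_t(x_0)|\le\eta$.*

The proof is in Appendix A. At logarithmic depth the required width is polynomial, so the results below do not rely on exponentially rare neurons.

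## 4 Learning Beyond Fixed Kernels

Put $\phi(z)=\sqrt{c_\sigma}\,\sigma(z/\sqrt{1+\varepsilon})$ and $V(q)=\operatorname{Var}\phi(\sqrt q\,G)$, so that $V(1)=1$. The *amplification factor* is $\chi=V'(1)$. From now on we assume

$$
\sigma(z)-\sigma(-z)=z,\qquad \mathbb E\phi''(G)\ne0,\qquad 1<\chi<1+1/\varepsilon,\qquad V'(1)+V''(1)\ge0. \tag{3}
$$

GELU satisfies (3) for all small $\varepsilon$, with $\chi\approx1.06$ (Appendix E).

**Input distributions.** Fix $s\ge1$ and $\Lambda\ge1$. A distribution $\pi=p\,\pi_0$ has *order $s$* if its expansion in spherical harmonics satisfies

$$
p=1+\sum_{j\ge s}p_j,\qquad \|p\|_{\pi_0}\le\Lambda,\qquad \|p_s\|_{\pi_0}\ge1/\Lambda.
$$

One example is the spiked model $x=z/|z|$, with $z\sim\mathcal N(0,I+\theta vv^\top)$ and fixed $0<|\theta|<1$. Its density is even, $\|p\|_{\pi_0}^2\le(1-\theta^2)^{-1/2}$, and $\mathbb E\xi_v^2\to1+\theta$. Hence it has order two.

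For general $s$, take

$$
p=1+2^{-s-1}Q(\xi_v)\mathbf 1\{|\xi_v|\le1\}. \tag{4}
$$

Here $Q$ is the monic orthogonal polynomial of degree $s$ for the $\pi_0$-law of $\xi_v$ restricted to $[-1,1]$. Its roots lie in that interval, so $1/2\le p\le2$. Orthogonality removes the degrees below $s$, and $\pi_0((p-1)\xi_v^s)\ge c$ bounds $\|p_s\|_{\pi_0}$ from below. For $s\ge3$, these inputs are already centered and white.

Define the comparison class

$$
\mathcal F_D=\Big\{\sum_{j=0}^{s-1}\sum_{k=0}^{D}c_{jk}\,\xi_v^{\,j}\,p_s^{\,k}\ :\ v\in\mathbb S,\ |c_{jk}|\le D\Big\}.
$$

**Theorem 4.1 (Main theorem).** *There is a constant $C_0=C_0(\sigma,\varepsilon)$ with the following property. Fix $s,\Lambda,D$ and $A$. Let $(x_i,y_i)_{i=0}^n$ be i.i.d., with inputs of order $s$ and arbitrary labels in $[-1,1]$. Suppose*

$$
L\ge s\log_\chi d,\qquad T\ge C_0^L,\qquad T^6\le n\le d^A.
$$

*Then, as $d\to\infty$ and uniformly over such distributions,*

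$$
\mathbb E\big(f_T(x_0)-y_0\big)^2\le\inf_{f\in\mathcal F_D}\mathbb E\big(f(x_0)-y_0\big)^2+o(1).
$$

The smallest allowed $T$ and $n$ are $d^{O(s)}$, and they do not depend on $D$.

**Corollary 4.2 (Single-index models).** *In Theorem 4.1, suppose that $p$ depends only on $\xi_v$. Suppose also that $\mathbb E[y\mid x]=\lambda(\xi_v(x))$ for a fixed continuous $\lambda:\mathbb R\to[-1,1]$. Then $\mathbb E\big(f_T(x_0)-\lambda(\xi_v(x_0))\big)^2\to0$.*

Both statements are proved in Appendix C.

A *fixed kernel method* outputs a function in the span of $\ker(x_1,\cdot),\dots,\ker(x_n,\cdot)$. It may choose the coefficients in any way, but it chooses the kernel without seeing $v$ or the sample. This includes all the fully-connected and convolutional kernels of Arora et al. (2019). Put

$$
\operatorname{tail}_k(\lambda)=\min_{\deg Q<k}\mathbb E\big(\lambda(G)-Q(G)\big)^2.
$$

**Theorem 4.3 (Fixed kernels and shallow BN nets fail).** *Fix $k\ge1$ and $\lambda$ as above. Let $v$ be uniform on $\mathbb S$, let $p$ be as in (4), and let $y=\lambda(\xi_v(x))$. Each of the following has expected squared error at least $\frac12\operatorname{tail}_k(\lambda)-o(1)$:*

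1. *any fixed kernel method with $n\le d^{k-1}$;*
2. *the infinitely wide BN net with $L=o(\log d)$ and $T\le d^{k-1}$, for any $n$.*

The proof is in Appendix D. A bounded nonconstant $\lambda$ has a positive tail for every $k$. Hence one polynomial sample size makes the deep BN net consistent for all these functions, while no polynomial sample size makes a fixed kernel consistent for any of them. The gap can be large: for $\lambda(t)=\cos(at)$, the tail tends to $1/2$ as $a\to\infty$.

Some information in the inputs is necessary. If they are uniform, the functions $\Theta(\cdot,x_i)$ are independent of $v$, and the proof of part 1 applies to the BN net too.

**What the untrained net computes.** Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$, and put $K_h=\Pi\Sigma_{h-1}\Pi$ on the training inputs. Then $K_h(i,i)$ is the squared length of the centered representation entering layer $h$. Set

$$
\alpha_h=\chi^hd^{-s},\qquad \alpha=e^{-\sqrt{\log d}}.
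$$

**Theorem 4.4 (Amplification).** *Let the inputs be i.i.d. of order $s$, with $d^{2s+2}\le n\le d^A$. For every $h$ with $\alpha_h\le\sqrt\alpha$,*

$$
\|K_h-I\|_\infty\prec\alpha_h+d^{-1/2}.
$$

*If also $h\ge s$, there is a deterministic $\Gamma_h\in[c,C]$ such that, for all $i$,*

$$
K_h(i,i)-\tfrac1n\operatorname{tr}K_h=-\alpha_h\Big[\Gamma_h\big(p_s(x_i)-\mu p_s\big)+O_\prec(\alpha_h+d^{-c})\Big].
$$

The difficulty is that the initial signal $d^{-s}$ lies far below the usual errors in high-dimensional kernel approximations. Appendix B therefore compares the net with one normalized under $\pi_0$, whose lengths are exactly equal by symmetry. Rotation invariance bounds the response to $\pi-\pi_0$. A sign computation then shows that different layers cannot cancel each other.

To deduce Theorem 4.1, we show that one layer turns length into a linear feature and that later layers multiply features. Each factor of $p_s$ costs only $1/\alpha=d^{o(1)}$ in kernel norm.

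## 5 Conclusion

An infinitely wide BN net is a kernel predictor, but it builds its kernel from the inputs in a way that no fixed kernel can match. When the inputs are informative, a separation from fixed kernels therefore does not show that training changed the features.

Our results are asymptotic, and the constant in the exponent $O(s)$ is large. They use full-batch statistics and a finite training time. They do not cover ReLU, which has $V(q)=q$ and lies exactly at the boundary $\chi=1$. That case remains open, as do minibatch training and convolutional nets.

## A Proof of Theorem 3.1

### A.1 Stability of the recursion

Let $r(S)=\sqrt{(1+\varepsilon)/(S+\varepsilon)}$, $\tilde g=g-\mu g$ and $S=\mu\tilde g^2$. Then

$$
\mathsf F(g)=\phi(r(S)\tilde g),\qquad J(g)e=\phi'(r(S)\tilde g)\big[r(S)(e-\mu e)+2r'(S)\,\tilde g\,\mu(\tilde ge)\big]. \tag{5}
$$

Since $r$, $\sqrt S\,r'$ and $Sr'$ are bounded,

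$$
\|\mathsf F(g)\|_\mu\le C,\qquad |\mathsf F(g)_i|\le C(1+|\tilde g_i|), \tag{6}
$$

$$
\|J(g)e\|_\mu\le C\|e\|_\mu,\qquad |(J(g)e)_i|\le C|e_i|+C(1+|\tilde g_i|)\|e\|_\mu. \tag{7}
$$

The bounds (7) hold for Hilbert-valued $e$. For scalar $e$ they also hold with $\mathsf F(g+e)-\mathsf F(g)$ in place of $J(g)e$, because $r$ is Lipschitz in $\sqrt S$.

We also use the following *smoothness* of (5). The value $\mathsf F(g)_i$ is a function of $(g_i,\mu g,\mu g^2)$ with polynomially bounded derivatives. The value $(J(g)e)_i$ is a linear combination of $e_i$, $\mu e$ and $\mu(ge)$, with such functions as coefficients.

Suppose vectors $u_i$ and $\psi_i$ have Gram matrices $\Sigma_{h-1}$ and $\Theta_{h-1}$. Put $g_i=\langle w,u_i\rangle$, with $w$ standard Gaussian. Then

$$
u_i'=\mathsf F(g)_i,\qquad \psi_i'=\big(\mathsf F(g)_i,\ (J(g)\psi)_i\big), \tag{8}
$$

viewed as square integrable functions of $w$, have Gram matrices $\Sigma_h$ and $\Theta_h$.

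By (6), $\max_i|u_i|\le C^h$ at layer $h$. The first half of (7) gives $\|\psi\|_\mu\le C^h$, and the second half then gives $\max_i|\psi_i|\le C^h$. Choose $B=C^L\ge2$ so that all these lengths are at most $B/2$.

For positive semidefinite matrices, define

$$
\mathsf d(\Sigma,\hat\Sigma)=\inf\Big\{\|u-\hat u\|_\mu+B^{-1}\max_i|u_i-\hat u_i|\Big\},
$$

where $u,\hat u$ range over families with these Gram matrices. The triangle inequality holds, since families with equal Gram matrices differ by an isometry. Taking matrix square roots gives $\mathsf d\le2\|\Sigma-\hat\Sigma\|_{op}^{1/2}$.

**Lemma A.1.** *Let $(\hat\Sigma_h,\hat\Theta_h)$ be positive semidefinite and start from $(\Sigma_0,\Theta_0)$. Suppose they satisfy each step of (1) up to distance $\eta\le C^{-L}$ in $\mathsf d$. Then $\|\hat\Theta_h-\Theta_h\|_\infty\le C^L\eta$ for all $h\le L$.*

*In particular, if $\Theta^+$ uses the statistics of all $n+1$ inputs, then $\|\Theta^+-\Theta\|_\infty\le C^L/n$.*

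*Proof.* Apply (8) to both sequences with the same $w$, and suppose all lengths are at most $B$. By (7) and the equivalence of Gaussian moments,

$$
\|u'-\hat u'\|_\mu\le C\|u-\hat u\|_\mu,\qquad |u_i'-\hat u_i'|\le C|u_i-\hat u_i|+CB\|u-\hat u\|_\mu.
$$

So one step multiplies $\mathsf d(\Sigma,\hat\Sigma)$ by at most $C$. The same estimates apply to $J(g)(\psi-\hat\psi)$. By smoothness, $(J(g)-J(\hat g))\hat\psi$ contributes at most $B^C\mathsf d(\Sigma,\hat\Sigma)$.

The distances $a_h=\mathsf d(\Sigma_h,\hat\Sigma_h)$ and $b_h=\mathsf d(\Theta_h,\hat\Theta_h)$ therefore satisfy

$$
a_h\le Ca_{h-1}+\eta,\qquad b_h\le Cb_{h-1}+B^Ca_{h-1}+\eta.
$$

Both are at most $C^L\eta$, which keeps the lengths below $B$ inductively. The entries differ by at most $2B^2b_h$.

For the last claim, smoothness shows that adding $x_0$ to the statistics changes each vector in (8) by at most $B^C/n$. If this is not below $C^{-L}$, the claim follows from the bounds on the lengths. ∎

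**Lemma A.2.** *If $\hat f_0=0$ and $\hat f$ satisfies each equation in (2) up to an additive error $\eta$, then $|\hat f_T(x_0)-f_T(x_0)|\le T(1+C^LT)\eta$.*

*Proof.* Since $\Theta\succeq0$, we have $\|\hat f_t-f_t\|_\mu\le t\eta$. Insert this into the equation for $x_0$ and use $\|\Theta\|_\infty\le C^L$. ∎

### A.2 Finite width

Write $\mathsf P$ for any quantity bounded by $(2^LnT\log m/\delta)^C$. The events below hold together with probability at least $1-\delta$. Let $G_h$ be the $m\times(n+1)$ matrix of pre-activations. Put $X_h=m^{-1/2}\mathsf F(G_h)$, applied by rows, and let $X_0$ be the input matrix.

**Initial bounds.** Gaussian concentration gives $\|W^{(h)}\|_{op}\le3\sqrt m$ for $h\ge2$, and the columns of $G_1$ have length at most $2\sqrt m$. By (6), the columns of $X_h$ have length at most $C^h$. The entries of $G_h$ are conditionally Gaussian, so they are at most $\mathsf P$.

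While these entries are at most $\mathsf P$, (7) bounds each $J(g)$ by $C$ in the norm $(\|e\|_\mu^2+e_0^2/\mathsf P^2)^{1/2}$. Multiplication by $W^{(h)}/\sqrt m$ acts on the neuron index and has bounded norm. We convert to the Euclidean norm only once, so *every product of consecutive layer Jacobians has operator norm at most $\mathsf P$*.

**The initial tangent kernel.** Let $A_i=\partial X_h(x_i)/\partial\theta$. The preceding bound gives $\|A_i\|_{op}\le\mathsf P/\sqrt m$. Define

$$
\hat\Sigma_h=X_h^\top X_h,\qquad \hat\Theta_h(i,j)=\hat\Sigma_h(i,j)+\operatorname{tr}(A_iA_j^\top).
$$

A row $w$ of $W^{(h+1)}$ is independent of $X_h$ and $A_i$. The tangent kernel of its pre-activation is $\hat\Sigma_h(i,j)+w^\top A_iA_j^\top w$. In every fixed moment, this differs from $\hat\Theta_h(i,j)$ by $O(\|A_iA_j^\top\|_F)\le\mathsf P/\sqrt m$.

Conditionally on the earlier layers, the entries of $\hat\Sigma_{h+1}$ and $\hat\Theta_{h+1}$ are averages over $m$ independent rows. By the chain rule and Chebyshev's inequality, they satisfy (1) up to entrywise error $\mathsf P/\sqrt m$. Now apply Lemma A.1, and apply the estimate above to the output row. The initial tangent kernel is within $\mathsf Pm^{-1/4}$ of $\Theta$.

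**Training.** The initial loss is at most $1/2$, so $|\theta_t-\theta_0|\le\sqrt T$. The finite-difference form of (7) gives $\|G_h(\theta_t)-G_h(\theta_0)\|_F\le\mathsf P$. Hence $X_h$ moves by at most $\mathsf P/\sqrt m$, and the bound on products of Jacobians persists.

Fix an output index $i$. Let $B_h=\partial f(x_i)/\partial G_h$ and $U_h=m^{-1/2}W^{(h+1)\top}B_{h+1}$. Then $B_h=J_h^\top U_h$, where $J_h$ applies $J$ to each row. Initially, each entry of $U_h$ is a Gaussian linear function of $W^{(L+1)}$ with conditional variance at most $\mathsf P/m$. So $\|U_h(\theta_0)\|_\infty\le\mathsf P/\sqrt m$.

Writing $\Delta$ for the change since initialization,

$$
\Delta B_h=m^{-1/2}J_h^\top\big[W^{(h+1)\top}\Delta B_{h+1}+\Delta W^{(h+1)\top}B_{h+1}(\theta_0)\big]+\Delta J_h^\top U_h(\theta_0).
$$

The term containing $\Delta W$ has norm at most $\mathsf P/\sqrt m$. By smoothness, the last term has norm at most $\mathsf P\|\Delta G_h\|_F\|U_h(\theta_0)\|_\infty\le\mathsf P/\sqrt m$. Unrolling gives $\|\Delta B_h\|_F\le\mathsf P/\sqrt m$.

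The gradient with respect to $W^{(h)}$ is $B_hX_{h-1}^\top$, so the tangent kernel moves by at most $\mathsf P/\sqrt m$. Since $\|f_t^{nn}-y\|_\mu\le1$, Lemma A.2 finishes the proof. ∎

## B Proof of Theorem 4.4

We use the constants

$$
\bar\phi=\mathbb E\phi(G),\quad \rho=(\mathbb E\phi'(G))^2,\quad \beta=\mathbb E\phi''(G),\quad \tau=\frac1{1+\varepsilon},\quad \omega=2\big(V'(1)+V''(1)\big).
$$

Here $0<\rho\le1$, $\beta\ne0$, $\omega\ge0$, $r(1)=1$ and $r'(1)=-\tau/2$.

For a centered Gaussian field $g$ with covariance $K$, put $F_\mu(x)=\phi(r(\mu g^2)g(x))$ and

$$
\mathcal T_\mu K(x,x')=\mathbb E\big[(F_\mu(x)-\mu F_\mu)(F_\mu(x')-\mu F_\mu)\big].
$$

Define $\mathcal T_\pi$ and $\mathcal T_{\pi_0}$ in the same way. Since $K_h$ is centered under $\mu$, we have $K_{h+1}=\mathcal T_\mu K_h$.

### B.1 Invariant fields

All fields below are mean-square continuous and independent of the sample. Expectations are over the fields only. Write $\|X\|$ for the supremum of $(\mathbb EX^2)^{1/2}$ over the arguments of $X$. A field is *invariant* if rotations preserve its law.

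We need three standard facts.

First, by Schoenberg's theorem, an invariant field $Y$ has second-moment kernel $\sum_j\kappa_jP_j$, with $\kappa_j\ge0$ and $\sum_j\kappa_j=\|Y\|^2$. This kernel has eigenvalue $\kappa_j/N_j$ in degree $j$. If $e$ contains only degrees at least $j$, it follows that

$$
\mathbb E\langle Y,e\rangle_{\pi_0}^2\le\|Y\|^2\|e\|_{\pi_0}^2/N_j. \tag{9}
$$

Second, Laplace's integral formula for $P_j$ gives

$$
|P_j(t)|\le|t|+(d-1)^{-1/2}\qquad(j\ge1). \tag{10}
$$

Third, let $e,e'$ be unit harmonics of degree $j\le d-2$. Let $O$ be uniform on $SO(d)$, and put $Z=\langle e,e'\circ O\rangle_{\pi_0}$. Then

$$
\|Z\|_{L^2}=N_j^{-1/2},\qquad \|Z\|_{L^q}\le q^{2j}\|Z\|_{L^2}\quad(q\ge2). \tag{11}
$$

The equality is Schur orthogonality. The inequality is Bakry–Émery hypercontractivity (Bakry et al., 2014, Chapter 5): $SO(d)$ has Ricci curvature $(d-2)/4$, and $Z$ has Laplace eigenvalue $j(j+d-2)/2$.

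In particular, a unit harmonic of fixed degree is $O_\prec(1)$ under $\pi_0$. Cauchy–Schwarz transfers all such bounds from $\pi_0$ to $\pi$, for one point or for two independent points.

**Lemma B.1.** *Let $\nu=\pi-\pi_0$. Let $X,Y$ be jointly invariant fields and $Z$ a random variable on the same space. Let $x,x'\sim\pi$ be independent or equal. Then:*

*(a) $\|\nu Y\|\le Cd^{-s/2}\|Y\|$.*

*(b) $\mathbb E[X(x,x')\,\nu Y]\prec d^{-s}\|X\|\|Y\|$.*

*(c) $\mathbb E[(Y(x)-\pi_0Y)Z]\prec d^{-1/2}\|Y\|\|Z\|$.*

*(d) If $k=\sum_j\kappa_jP_j$, with $\kappa_j\ge0$ and $\sum_j\kappa_j\le C$, then $\nu k(x,\cdot)=\kappa_sp_s(x)/N_s+O_\prec(d^{-s-1})$.*

*(e) For any field $Y$, invariant or not, $\|(\mu-\pi)Y\|\prec n^{-1/2}\|Y\|$.*

*Proof.* Normalize $X,Y,Z$ to have norm one. Part (a) is (9).

For (b), the degrees at least $2s$ in $p$ contribute $O(d^{-s})$, by (9). Now fix $s\le j<2s$ and $(x,x')$. By (9), the functional $e\mapsto\mathbb E[X(x,x')\langle Y,e\rangle]$ on degree-$j$ harmonics is represented by a harmonic $e'$ of norm at most $N_j^{-1/2}$. Invariance gives

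$$
\mathbb E[X(Ox,Ox')\langle Y,p_j\rangle]=\langle e',p_j\circ O\rangle.
$$

This is $O_\prec(1/N_j)$ by (11). Under $\pi_0$, the pair $(Ox,Ox')$ has the same law as $(x,x')$.

For (c), (9) shows that the part of this function in degrees at least $j$ has norm at most $N_j^{-1/2}$. Apply (11) to each degree $1\le j<J$. The remainder exceeds $d^{-1/2}$ with $\pi_0$-probability at most $d/N_J$, and $J$ is an arbitrary constant.

For (d), the integral equals $\sum_{j\ge s}\kappa_jp_j(x)/N_j$. Use (11) for $s<j<2s+2$, and use $|p_j|\le\Lambda\sqrt{N_j}$ for larger $j$.

Part (e) is the bounded differences inequality for an average of bounded vectors in a Hilbert space. ∎

### B.2 The net under uniform statistics

Let $K_1^0=P_1$ and $K^0_{h+1}=\mathcal T_{\pi_0}K^0_h$. These kernels are invariant and centered under $\pi_0$. Write

$$
K_h^0=\sum_{j\ge1}b_{h,j}P_j,\qquad (K_h^0)^2=\sum_{j\ge0}b'_{h,j}P_j,\qquad q_h=K_h^0(x,x).
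$$

The square is pointwise, and all coefficients are nonnegative. For $g$ with covariance $K_h^0$, define the invariant fields

$$
G_x=\frac{g(x)}{\sqrt{q_h}},\qquad F_l(x)=\frac1{l!}\,\partial_S^l\phi(r(S)g(x))\Big|_{S=\pi_0g^2},\qquad \tilde F_l=F_l-\pi_0F_l.
$$

**Lemma B.2.** *Uniformly in $h$, we have $q_h=1+O(d^{-1/2})$. Up to errors $O(d^{-c})$ in $L^4$,*

$$
\tilde F_0(x)=\phi(G_x)-\bar\phi,\qquad \tilde F_1(x)=-\tfrac\tau2\big(G_x\phi'(G_x)-\beta\big). \tag{12}
$$

*For $j\ge1$,*

$$
b_{h+1,j}\ge\rho\,b_{h,j}+\tfrac12\beta^2b'_{h,j}-O(d^{-c}). \tag{13}
$$

*If $s\ge2$, then $b'_{s-1,s}\ge c$.*

*Proof.* Suppose $1/2\le q_h\le2$. By (10), $\operatorname{Var}(\pi_0g^2)=2\iint(K_h^0)^2=O(1/d)$. This variable is quadratic in a Gaussian field, so $\pi_0g^2-q_h=O(d^{-1/2})$ in every fixed moment. For $H$ of polynomial growth, the Hermite expansion and (10) also give $\operatorname{Var}(\pi_0H(g))\le C\iint|K_h^0|=O(d^{-1/2})$. Hence

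$$
q_{h+1}=\mathbb EF_0(x)^2-\mathbb E(\pi_0F_0)^2=V\big(q_hr(q_h)^2\big)+O(d^{-1/2}).
$$

The map $q\mapsto V(qr(q)^2)$ fixes $1$, with derivative $\chi(1-\tau)\in(0,1)$ by (3). The first claim follows by induction.

The same estimates give (12) in $L^2$. Interpolation with the bounded $L^8$ norms gives it in $L^4$.

For an invariant field, the square root of the coefficient of $P_j$ is the mean-square norm of its degree-$j$ part. It is therefore a seminorm bounded by $\|\cdot\|$. The covariance of $\phi(G_x)-\bar\phi$ is $\rho k+\frac12\beta^2k^2+\cdots$, where $k=K_h^0/q_h$ and every term is positive semidefinite. Thus (12) implies (13).

Finally, the coefficient of $P_{j+1}$ in $P_1P_j$ is $(j+d-2)/(2j+d-2)\ge1/2$. So $b'_{h,j+1}\ge\frac12b_{h,1}b_{h,j}$. Starting from $b_{1,1}=1$, induction with (13) bounds $b_{h,1}$, $b_{h,h}$ and $b'_{h,h+1}$ from below for each fixed $h$. ∎

### B.3 The signal created by one layer

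**Lemma B.3.** *On the sample, every entry of $\mathcal T_\mu K_h^0-K_{h+1}^0$ is $O_\prec(d^{-s})$. Its $i$-th diagonal entry is*

$$
-\big(2b_{h+1,s}+\tau\omega\,b'_{h,s}\big)\frac{p_s(x_i)}{N_s}+e_h+O_\prec(d^{-s-c}),
$$

*where $e_h\prec d^{-s}$ does not depend on $i$.*

*Proof.* We first replace $\mu$ by $\pi$. Gaussian moment equivalence and Lemma B.1(e) give

$$
\|F_\mu-F_\pi\|\le C\|(\mu-\pi)g^2\|\prec n^{-1/2},\qquad \|(\mu-\pi)F_\pi\|\prec n^{-1/2}.
$$

The replacement therefore costs $O_\prec(d^{-s-1})$, uniformly in both arguments.

Put $\zeta=\nu(g^2)$. By Lemma B.1(a), $\zeta$ and each $\nu F_l$ have norm $O(d^{-s/2})$. Since $\zeta$ is quadratic in $g$, its tails are exponential on that scale. Also, $\nu F_l$ has bounded fourth moment. Truncating $\zeta$ then gives $\|\zeta^k\nu F_l\|\prec d^{-(k+1)s/2}$ for fixed $k$.

Taylor expansion in $S$ yields

$$
F_\pi-\pi F_\pi=\tilde F_0+\big(\zeta\tilde F_1-\nu F_0\big)+\big(\zeta^2\tilde F_2-\zeta\,\nu F_1\big)+R,\qquad \|R\|\prec d^{-3s/2}.
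$$

Multiply the expansions at $x$ and $x'$, and take expectations. The term of order zero is $K^0_{h+1}$. Terms of order at least three are $O_\prec(d^{-s-1/2})$.

The second-order terms are $O_\prec(d^{-s})$. On the diagonal, they consist of the constant $\mathbb E(\nu F_0)^2$ and terms $\mathbb E[Y(x)Z]$. Here $Y$ is invariant and $Z\in\{\zeta^2,\zeta\nu F_0,\zeta\nu F_1\}$. By Lemma B.1(c), these terms are constant in $x$ up to $O_\prec(d^{-s-1/2})$.

The first-order terms are $O_\prec(d^{-s})$ by Lemma B.1(b). On the diagonal they equal

$$
-2\,\nu K^0_{h+1}(x,\cdot)+2\,\mathbb E[\tilde F_0(x)\tilde F_1(x)\zeta].
$$

Put $H(z)=(\phi(z)-\bar\phi)(z\phi'(z)-\beta)$. By (12) and Lemma B.1(b), replacing $2\tilde F_0\tilde F_1$ by $-\tau H(G_x)$ costs $O_\prec(d^{-s-c})$.

For $Z=\sqrt q\,G$, we have $qV'(q)=\operatorname{Cov}(\phi(Z),Z\phi'(Z))$. Hence $\mathbb EH(\sqrt q\,G)=qV'(q)+O((q-1)^2)$. Differentiating at $q=1$ gives $\mathbb E[H(G)(G^2-1)]=\omega$. Therefore

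$$
\mathbb E[H(G_x)\zeta]=\frac{\omega}{q_h}\int K_h^0(x,z)^2\,\nu(dz).
$$

Apply Lemma B.1(d) to $K^0_{h+1}$ and to $(K_h^0)^2$. ∎

### B.4 Linearization

For a function $H$ on $\mathbb R^n$ and a symmetric matrix $\Delta$, set

$$
D_K[\Delta]=\tfrac12\sum_{a,b}\Delta_{ab}\,\mathbb E_{g\sim\mathcal N(0,K)}\partial_{ab}H(g).
$$

By Gaussian interpolation, this is the derivative of $\mathbb EH$ along a segment of covariance matrices with direction $\Delta$.

**Lemma B.4.** *Let $H(g)=\Phi(g_i,g_j,\mu g^2)$ with $i\ne j$, where $\Phi$ has polynomially bounded derivatives up to order four. If $\|K-I\|_\infty\le\eta\le1$, then*

$$
D_K[\Delta]=\tfrac12\Delta_{ii}\mathbb E\Phi_{11}+\tfrac12\Delta_{jj}\mathbb E\Phi_{22}+\Delta_{ij}\mathbb E\Phi_{12}+\tfrac{\operatorname{tr}\Delta}{n}\mathbb E\Phi_3+O\big((\eta+n^{-1/2})\|\Delta\|_\infty\big).
$$

*The derivatives are evaluated at $(G,G',1)$, with $G'$ an independent copy of $G$.*

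*Proof.* For $S=\mu g^2$, we have $\sum_a|\partial_aS|\le2\sqrt S$ and $\sum_{a,b}|\partial_{ab}S|=2$. So the absolute values of all fourth partial derivatives of $H$ have bounded expected sum, uniformly in $n$. A second interpolation gives $|D_K[\Delta]-D_I[\Delta]|\le C\eta\|\Delta\|_\infty$.

At $K=I$, the chain rule gives the four displayed terms, with $S$ in place of $1$. It also gives the expectation of

$$
\tfrac2n\Phi_{13}(\Delta g)_i+\tfrac2n\Phi_{23}(\Delta g)_j+\tfrac2{n^2}\Phi_{33}\,g^\top\Delta g.
$$

The coordinates of $g$ are independent, so this is $O(n^{-1/2}\|\Delta\|_\infty)$. Finally, $S-1=O(n^{-1/2})$ in $L^2$. ∎

### B.5 Amplification

Let $\Delta_h=K_h-K_h^0$ on the sample. Write $u_h$ for its diagonal and $\bar u_h$ for the mean of $u_h$. Put

$$
M_h=\max\Big\{\max_{i\ne j}|\Delta_h(i,j)|,\ |\bar u_h|,\ \max_i|u_h(i)-\bar u_h|\Big\}.
$$

By (10) and Lemma B.2, there is a $\delta\prec d^{-1/2}$ with $\|K_h^0-I\|_\infty+n^{-1/2}\le\delta$ for all $h$. We decompose

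$$
\Delta_{h+1}=(\mathcal T_\mu K_h-\mathcal T_\mu K_h^0)+(\mathcal T_\mu K_h^0-K_{h+1}^0).
$$

For the first difference, apply Lemma B.4 along the segment from $K_h^0$ to $K_h$. Use the functions $\phi(r(S)z)\phi(r(S)z')$ and $\phi(r(S)z)^2$, and put $w_i=u_h(i)-\tau\bar u_h$. Since $\mathbb E[G\phi(G)\phi'(G)]=\chi+\bar\phi\beta$, the change in $\mathbb E[F_\mu(x_i)F_\mu(x_j)]$ is

$$
\tfrac12\bar\phi\beta(w_i+w_j)+\rho\Delta_h(i,j)+\mathbf 1_{i=j}\big(\chi w_i-\rho u_h(i)\big)+O\big((\delta+M_h)M_h\big).
$$

Now multiply by $\Pi$ on both sides. The first term vanishes, and the third changes by $O(M_h/n)$. Since $K_h$ is centered,

$$
\Pi\Delta_h\Pi=\Delta_h+(K_h^0-\Pi K_h^0\Pi).
$$

By Lemma B.1(d,e), the matrix in parentheses has entries

$$
b_{h,s}\frac{p_s(x_i)+p_s(x_j)}{N_s}+e'_h+O_\prec(d^{-s-1}),\qquad e'_h\prec d^{-s}. \tag{14}
$$

Adding Lemma B.3, we obtain, up to errors $O((\delta+M_h)M_h)$,

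$$
\begin{aligned}
\Delta_{h+1}(i,j)&=\rho\Delta_h(i,j)+O_\prec(d^{-s})\qquad(i\ne j),\\
u_{h+1}(i)&=\chi\big(u_h(i)-\tau\bar u_h\big)-\gamma_{h+1}\frac{p_s(x_i)}{N_s}+e''_h+O_\prec(d^{-s-c}).
\end{aligned} \tag{15}
$$

Here $e''_h\prec d^{-s}$ does not depend on $i$, and

$$
\gamma_{h+1}=2(b_{h+1,s}-\rho b_{h,s})+\tau\omega b'_{h,s}\ \ge\ \beta^2b'_{h,s}-O(d^{-c}). \tag{16}
$$

The inequality follows from (13) and $\omega\ge0$. The initial matrix $\Delta_1$ is the negative of (14), which corresponds to $\gamma_1=2b_{1,s}$.

The linear part of (15) multiplies the three quantities in $M_h$ by $\rho$, $\chi(1-\tau)$ and $\chi$. On an event where the preceding bounds hold with a common polylogarithmic factor $\mathsf L$,

$$
M_1\le\mathsf Ld^{-s},\qquad M_{h+1}\le\chi M_h\big(1+C(\delta+M_h)\big)+\mathsf Ld^{-s}.
$$

As long as $C\sum_{l\le h}(\delta+M_l)\le1$, this gives $M_{h+1}\le C\mathsf L\alpha_{h+1}$. That bound keeps the sum $o(1)$ while $\alpha_h\le\sqrt\alpha$. Thus $M_h\prec\alpha_h$, which proves the first claim.

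For the second claim, subtract the mean from the diagonal equation in (15), divide by $\alpha_{h+1}$, and sum over layers. The errors total $O_\prec(d^{-c}+\alpha_h)$, and the coefficient is

$$
\Gamma_h=\frac{d^s}{N_s}\sum_{l\le h}\chi^{-l}\gamma_l.
$$

Each $\gamma_l$ is bounded and is at least $-O(d^{-c})$. If $s=1$, then $\gamma_1=2$. If $s\ge2$, then $\gamma_s\ge c$ by (16) and Lemma B.2. Hence $c\le\Gamma_h\le C$ for $h\ge s$. ∎

## C Proofs of Theorem 4.1 and Corollary 4.2

### C.1 Building features

If $K=\mathbb E[XX^\top]$, the kernel norm $\|\ell\|_K$ is the smallest $\|Z\|_{L^2}$ with $\ell=\mathbb E[ZX]$. When $X$ is Gaussian, the minimizer is a linear function of $X$.

**Lemma C.1.** *Assume the hypotheses of Theorem 4.4, and let $L\ge s\log_\chi d$. For each $f\in\mathcal F_D$, with probability $1-o(1)$ there is an $\ell\in\mathbb R^n$ with*

$$
\|\ell\|_\Theta\le C^L,\qquad \max_i|\ell_i-f(x_i)|=o(1).
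$$

*Here $\Theta$ is restricted to the training inputs.*

*Proof.* Let $h_0$ be the largest $h$ with $\alpha_h\le\alpha$. For large $d$ we have $h_0+D+1\le L$. Theorem 4.4 gives $\|K_h-I\|_\infty\prec\alpha$ for all $h\le h_0+D+1$.

Consider a function $e$ whose sample values are $O_\prec(1)$. Say that $e$ has *cost $R$ at layer $h$* if some $\ell$ satisfies $\|\ell\|_{K_h}\le R$ and $\|\ell-\Pi e\|_\infty\prec\alpha$.

Let $g\sim\mathcal N(0,K_h)$ and $F=\mathsf F(g)$. For any $Z$, the vector $\Pi\,\mathbb E[ZF]$ has $K_{h+1}$-norm at most $\|Z\|_{L^2}$. We use three choices of $Z$. Below, $w,w'$ are the Gaussian minimizers representing $\ell,\ell'$.

*Copying.* Take $Z=w/r(\mu g^2)$, which is odd in $g$. By (3), the odd part of $\phi$ is $\sqrt\rho\,z$. Thus $\mathbb E[ZF]=\sqrt\rho\,\ell$ exactly. Also $\|Z\|_{L^2}\le C\|\ell\|_{K_h}$, because $\mathbb E\mu g^2\le C$ by (6). So at every depth, moving up one layer multiplies the cost by at most $C(\sigma,\varepsilon)$ and adds no error.

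*Multiplying.* Let $h\le h_0+D+1$, and take $Z=ww'-\mathbb E[ww']$. Gaussian integration by parts gives $\mathbb E[ZF_i]=D_{K_h}[\ell\ell'^\top+\ell'\ell^\top]$, with $H(g)=\phi(r(\mu g^2)g_i)$. Lemma B.4 yields

$$
\Pi\,\mathbb E[ZF]=\beta\,\Pi(\ell\ell')+O_\prec(\alpha\|\ell\|_\infty\|\ell'\|_\infty),
$$

where $\ell\ell'$ is the entrywise product. Modulo constants, $ee'=(\Pi e)(\Pi e')+(\mu e)e'+(\mu e')e$. So if $e,e'$ have costs $R,R'\ge1$, their product has cost $O_\prec(RR')$ at the next layer.

*Reading the length.* Take $Z=1$ at layer $h_0$. Integrate Lemma B.4 from $I$ to $K_{h_0}$, and apply Theorem 4.4:

$$
\Pi\,\mathbb EF=\tfrac\beta2\,\Pi\operatorname{diag}K_{h_0}+O_\prec(\alpha^2)=-\tfrac\beta2\,\alpha_{h_0}\Gamma_{h_0}\Pi p_s+O_\prec(\alpha^2).
$$

Hence $p_s$ has cost $O(1/\alpha)$ at layer $h_0+1$.

The function $\xi_v$ has cost $\sqrt d$ at layer one. Form $\xi_v^j$ in the first $j$ layers and copy it to layer $h_0+1$. Multiply it by $p_s$ a total of $k$ times, and then copy the result to layer $L+1$. Summing the monomials of $f$ gives cost

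$$
O_\prec\big(C^Ld^{s/2}\alpha^{-D}\big).
$$

For fixed $D$, with probability $1-o(1)$ this is at most $R=C^Ld^s\le(C\chi)^L$.

The resulting vector is $\Pi\ell'$, with $\|\ell'\|_{\Sigma_L}\le R$. By (6), $|\mu\ell'|\le CR$. Since $\Theta\succeq\Sigma_L+\mathbf 1\mathbf 1^\top$, the vector $\ell=\Pi\ell'+(\mu f)\mathbf 1$ has both required properties. ∎

### C.2 Generalization

We use a leave-one-out stability argument, in the spirit of Bousquet and Elisseeff (2002). Let $f^+$ be the infinitely wide net that uses all $n+1$ examples, both for its statistics and for training. By exchangeability, $\mathbb E(f_T^+(x_0)-y_0)^2$ equals its expected mean squared training error.

That training error is always at most one. By convexity, it is also at most the training error of any $\ell$, plus $\|\ell\|_{\Theta^+}^2/T$.

Fix $f\in\mathcal F_D$ with risk at most one. This suffices because $0\in\mathcal F_D$. Take $C_0\ge\chi$, so that $n\ge d^{6s}$. Lemma C.1, applied to the $n+1$ inputs, gives

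$$
\mathbb E\big(f_T^+(x_0)-y_0\big)^2\le\mathbb E\big(f(x_0)-y_0\big)^2+C^L/T+o(1).
$$

The residual vector of $f^+$ has Euclidean norm at most $\sqrt{n+1}$. By Lemma A.1, $f^+$ therefore satisfies (2) up to an error $C^L/\sqrt n$. Lemma A.2 gives the deterministic bound

$$
|f_T^+(x_0)-f_T(x_0)|\le C^LT^2/\sqrt n\le C^L/T.
$$

Choosing $C_0$ larger than these constants proves Theorem 4.1. ∎

*Proof of Corollary 4.2.* Here $p_s=\pm\|p_s\|_{\pi_0}\sqrt{N_s}\,P_s(\xi_v/\sqrt d)$. The polynomial $\sqrt{N_s}\,P_s(t/\sqrt d)$ converges coefficientwise to the normalized Hermite polynomial of degree $s$. So $p_s$, as a polynomial in $\xi_v$, has bounded coefficients and a leading coefficient bounded away from zero. By repeated division, every fixed polynomial $Q(\xi_v)$ belongs to $\mathcal F_D$ for some fixed $D$.

By Theorem 4.1 and Cauchy–Schwarz, the limit superior of the excess risk is at most

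$$
\limsup_{d\to\infty}\|Q(\xi_v)-\lambda(\xi_v)\|_\pi^2\le\Lambda\big(\mathbb E(Q(G)-\lambda(G))^4\big)^{1/2}.
$$

Polynomials are dense in Gaussian $L^4$, so the right side can be made arbitrarily small. ∎

## D Proof of Theorem 4.3

Since $p\ge1/2$, it suffices to bound the error under $\pi_0$ from below by $\operatorname{tail}_k(\lambda)-o(1)$.

**Fixed kernels.** Generate the sample by drawing from $\pi_0$ and accepting each point with probability $p/2$. With probability $1-o(1)$, the first $n'=\lceil d^{k-1/2}\rceil$ draws contain $n$ accepted points. The output then lies in a space of dimension at most $n'$ that is independent of $v$.

Project the square integrable part of this space onto degrees at least $k$, and take an orthonormal basis $(e_l)$ of the image. The target $Y=\lambda(\xi_v)$ is an invariant field. By (9), $\sum_l\mathbb E\langle Y,e_l\rangle^2\le n'/N_k=o(1)$.

Up to $o(1)$, the expected error is thus at least the squared norm of the part of $Y$ in degrees at least $k$. This tends to $\operatorname{tail}_k(\lambda)$, since $\xi_v$ converges to $G$ in law and in all moments.

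**Shallow BN nets.** Perform (8) for all test inputs at once. This gives feature maps $u_h(x)$ and $\psi_h(x)$, with $f_T(x)=\langle\vartheta,\psi_L(x)\rangle+b$ and $|\vartheta|\le\sqrt T$.

Fix a unit vector $w\perp v$, and differentiate along $x(t)=tv+\sqrt{1-t^2}\,w$ for $|t|\le1/2$. The batch statistics do not depend on $t$. The $j$-th derivative of the pre-activation is Gaussian, with standard deviation $|\partial_t^ju_{h-1}|$. Faà di Bruno's formula and Hölder's inequality give, by induction on $h$,

$$
|\partial_t^ju_h|\le C_k^{j(h+1)}\qquad(1\le j\le k).
$$

Differentiating (5), and enlarging $C_k$, we obtain

$$
|\partial_t^j\psi_h|\le C|\partial_t^j\psi_{h-1}|+C_k^L\Big(1+\sum_{i<j}|\partial_t^i\psi_{h-1}|\Big).
$$

Induction on $j$ now shows that $|\partial_t^k\psi_L|=e^{O_k(L)}=d^{o(1)}$.

In the variable $\xi=\sqrt d\,t$, the $k$-th derivative of $f_T$ is therefore at most $\sqrt T\,d^{-k/2+o(1)}=o(1)$. On any fixed interval $|\xi|\le M$, the predictor is within $o(1)$ of a polynomial of degree below $k$, uniformly in $w$.

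Under $\pi_0$, the variables $\xi$ and $w$ are independent. The error is thus at least

$$
\min_{\deg Q<k}\mathbb E\big[(\lambda(G)-Q(G))^2\mathbf 1_{|G|\le M}\big]-o(1).
$$

Letting $M\to\infty$ completes the proof. ∎

## E Verification for GELU

Let $\sigma(z)=z\Phi(z)$, where $\Phi$ is the Gaussian distribution function. Its derivatives of positive order are bounded, and $\sigma(z)-\sigma(-z)=z$. For $Z\sim\mathcal N(0,q)$,

$$
\mathbb E\Phi(Z)^2=\frac14+\frac1{2\pi}\arcsin\frac q{1+q},\qquad \mathbb E\sigma(Z)=\frac q{\sqrt{2\pi(1+q)}}.
$$

Using $\mathbb E[Z^2H(Z)]=(q+2q^2\partial_q)\mathbb EH(Z)$, the variance of $\sigma(Z)$ is

$$
U(q)=\frac q4+\frac q{2\pi}\arcsin\frac q{1+q}+\frac{q^2}{\pi(1+q)\sqrt{1+2q}}-\frac{q^2}{2\pi(1+q)}.
$$

At $q=1$,

$$
\begin{aligned}
U&=\frac13+\frac1{2\sqrt3\,\pi}-\frac1{4\pi}\approx0.3456,\\
U'-U&=\frac1\pi\Big(\frac1{3\sqrt3}-\frac18\Big)\approx0.0215,\\
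U'+U''&=\frac13+\frac{25}{24\sqrt3\,\pi}-\frac1{2\pi}\approx0.3656.
\end{aligned}
$$

Also $\mathbb E\sigma''(Z)=2\partial_q\mathbb E\sigma(Z)>0$. Since $V(q)=U(\tau q)/U(\tau)$, continuity gives (3) for all sufficiently small $\varepsilon$, with $\chi\to U'(1)/U(1)\approx1.062$ as $\varepsilon\to0$. ∎
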